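# A Short Convergence Proof, and a Correction, for the Adaptive Half-Space Projection Method with Group Sparse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The `AdaHSPG+` method of Dai, Chen, Wang, and Robinson solves group-sparse problems by switching between half-space steps and `Prox-SVRG` steps. Its main convergence theorem asserts that the expected norm of the proximal gradient step has lower limit zero. This paper makes two contributions. First, we show that the theorem is false for the pseudocode as printed whenever the mini-batch is smaller than the data set, because one mini-batch both selects the groups to update and supplies their gradient. Second, we give a short, self-contained proof of the theorem, with its hypotheses and conclusion unchanged, after a one-line correction: the half-space step keeps the groups selected at the start of the epoch. The same proof covers the printed pseudocode for every parameter choice for which the theorem is true. It rests on the fact that both kinds of step satisfy one descent inequality for the Moreau envelope.

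## 1 Introduction

Group-sparse regularization removes whole blocks of parameters from a model (Yuan & Lin, 2006), but stochastic proximal methods often fail to produce exact zeros. Half-space methods address this by setting a group to zero when a gradient step moves it far enough toward the origin. The resulting update is discontinuous and acts where the regularizer has unbounded curvature, which complicates its analysis. We revisit the convergence theorem for `AdaHSPG+`, namely Theorem 3.7 of Dai et al. (2023). We refer to that paper as DCWR.

### 1.1 Problem Formulation

The problem of interest is

$$
\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+r(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad r(x):=\sum_{g\in\mathcal G}\lambda_g\|[x]_g\|, \tag{1}
$$

where the $f_i$ are smooth and possibly nonconvex, $\mathcal G$ is a partition of the coordinates, and $\lambda_g>0$.

### 1.2 Literature review

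The half-space projection is due to Chen et al. (2020), and Curtis et al. (2020) studied a deterministic method that switches between proximal and reduced-space steps. `AdaHSPG+` combines these ideas with `Prox-SVRG` (Xiao & Zhang, 2014). The only analysis of it known to us is that of DCWR. It estimates the decrease of $\psi$ in a half-space step, imports one lemma from Li & Li (2018) and another from Curtis et al. (2020), and then treats three cases according to which steps occur infinitely often.

Our tools come from earlier work. Davis & Drusvyatskiy (2018) introduced the Moreau envelope as a potential for subgradient methods, and we apply their argument one group at a time. Zhao et al. (2022) used this potential for uniformly sampled coordinate blocks. That a proximal gradient step brings the objective below an envelope is familiar from Stella et al. (2017). Inequality (12) below and the variance bound used with it are standard for nonconvex `Prox-SVRG` (Reddi et al., 2016; Li & Li, 2018), and we rederive both. Our counterexamples exploit a bias similar to that of gradient clipping (Koloskova et al., 2023).

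### 1.3 Our contributions

- **A correction.** The printed theorem cannot be proved in full. It fails for every allowed parameter choice with mini-batch size $b<N$ (Theorem 3.8). Changing one line of the half-space step repairs it.

- **A simpler proof.** We prove the theorem for the corrected method under the original hypotheses, and for the printed method when $b=N$ (Theorem 3.7). The proof telescopes a single inequality. It needs neither imported lemma, no curvature estimate for the group norm, and no case analysis of the switching pattern.

### 1.4 Preliminaries and notations

Norms are Euclidean. We write $[x]_{\mathcal J}$ for the restriction of $x$ to the groups in $\mathcal J$, and $\mathrm{Supp}(x):=\{g\in\mathcal G:[x]_g\ne0\}$. For a nonempty $\mathcal B\subseteq[N]:=\{1,\dots,N\}$, let $f_{\mathcal B}$ be the average of $f_i$ over $\mathcal B$ and let $\psi_{\mathcal B}:=f_{\mathcal B}+r$. The partial gradient $\nabla_g\psi_{\mathcal B}(x)$ exists for $g\in\mathrm{Supp}(x)$. For a fixed $\eta>0$, set

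$$
\mathrm{Prox}_{\eta r}(z):=\arg\min_u\Big\{r(u)+\tfrac1{2\eta}\|u-z\|^2\Big\},\qquad s_{\mathcal B}(x):=\mathrm{Prox}_{\eta r}(x-\eta\nabla f_{\mathcal B}(x))-x .
$$

The stationarity measure is $\|s(x)\|$, where $s:=s_{[N]}$.

We use three textbook facts (see, e.g., Beck, 2017).

- If $\nabla f$ is $L$-Lipschitz, then $|f(u)-f(y)-\langle\nabla f(y),u-y\rangle|\le\frac L2\|u-y\|^2$.
- We have $u=\mathrm{Prox}_{\eta r}(z)$ if and only if $(z-u)/\eta\in\partial r(u)$.
- The subdifferential $\partial r$ is monotone and $\mathrm{Prox}_{\eta r}$ is nonexpansive. Since $r$ is separable, both properties hold group by group.

## 2 `AdaHSPG+` Algorithm

We recall the method in the setting of the convergence theorem, where each epoch begins with a full gradient. The point $x_0$, the step sizes $\alpha_k>0$, and the parameters $\mu,\kappa,\eta,\epsilon>0$ and $m_h,m_p,b\in\mathbb N_+$ are deterministic. Within epoch $k$, the inner iterates are $y_0=x_k,y_1,\dots$. Each mini-batch $\mathcal B_t$ is a uniformly random $b$-element subset of $[N]$, independent of the past.

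### 2.1 Main algorithm

Define

$$
\mathcal I(x,\mathcal B):=\big\{g\in\mathrm{Supp}(x):\ [x+s_{\mathcal B}(x)]_g\ne0,\ \ \kappa\|\nabla_g\psi_{\mathcal B}(x)\|\le\|[x]_g\|\big\} \tag{2}
$$

and $\mathcal I_k^{\mathtt{HS}}:=\mathcal I(x_k,[N])$. Epoch $k$ takes a half-space step if

$$
\big\|[s(x_k)]_{\mathcal I_k^{\mathtt{HS}}}\big\|\ \ge\ \mu\,\big\|[s(x_k)]_{\mathcal G\setminus\mathcal I_k^{\mathtt{HS}}}\big\|, \tag{3}
$$

and a `Prox-SVRG` step otherwise.

### 2.2 The half-space step

For $t=0,\dots,m_h-1$, choose a *working set* $\mathcal J_t\subseteq\mathrm{Supp}(y_t)$. Let $[d_t]_g:=\nabla_g\psi_{\mathcal B_t}(y_t)$ for $g\in\mathcal J_t$ and $[d_t]_g:=0$ otherwise, and set

$$
[y_{t+1}]_g:=\begin{cases}0&\text{if } g\in\mathcal J_t\text{ and }\langle[y_t]_g,[y_t-\alpha_kd_t]_g\rangle\le\epsilon\|[y_t]_g\|^2,\\ [y_t-\alpha_kd_t]_g&\text{otherwise.}\end{cases} \tag{4}
$$

In the first case we say that $g$ is *projected*. The epoch returns $x_{k+1}:=y_{m_h}$. We distinguish two rules for the working set:

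$$
\textbf{batch rule: }\ \mathcal J_t=\mathcal I(y_t,\mathcal B_t),\qquad\qquad \textbf{epoch rule: }\ \mathcal J_t=\mathcal I_k^{\mathtt{HS}}\cap\mathrm{Supp}(y_t).
$$

The batch rule is the printed one (DCWR, Algorithm 2, line 5). The epoch rule is our correction. It follows the informal description in Section 2.1 of DCWR and their displays (12)–(14), which identify the updated groups with $\mathcal I_k^{\mathtt{HS}}$. It requires no extra gradient evaluations.

**Definition 2.1.** The working sets are *admissible* if, in every half-space epoch,

- **(a)** $\mathcal J_t$ is determined by the history before $\mathcal B_t$ is drawn;
- **(b)** $\mathcal J_0=\mathcal I_k^{\mathtt{HS}}$;
- **(c)** for each $g\in\mathcal J_t$ there is $\tau\le t$ with $g\in\mathrm{Supp}(y_\tau)$ and $\kappa\|\nabla_g\psi(y_\tau)\|\le\|[y_\tau]_g\|$.

The epoch rule is always admissible, with $\tau=0$. The batch rule is admissible when $b=N$, with $\tau=t$.

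### 2.3 The Prox-SVRG step

For $t=0,\dots,m_p-1$, set

$$
v_t:=\nabla f_{\mathcal B_t}(y_t)-\nabla f_{\mathcal B_t}(x_k)+\nabla f(x_k),\qquad y_{t+1}:=\mathrm{Prox}_{\eta r}(y_t-\eta v_t).
$$

The epoch returns $x_{k+1}:=y_{m_p}$.

## 3 Convergence Analysis

This section states the results, which are proved in Appendix A. The standing hypotheses are those of DCWR.

**Assumption 3.1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.2.** $\inf\psi>-\infty$.

**Assumption 3.3.** $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 3.4.** There is a constant $M$ with $\|x_k\|\le M$ for all $k$.

As in their theorem, the parameters satisfy

$$
\epsilon\in(0,1),\quad \eta\le\tfrac1{6L},\quad \alpha_k\le\min\big\{\tfrac{2(1-\epsilon)}L,1\big\},\quad m_p(m_p-\tfrac12)\le b=\min(m_p^2,N). \tag{5}
$$

For $0<\gamma\le\min\{1,\eta/2\}$, our potential is the Moreau envelope

$$
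\phi(x):=\min_u\Big\{\psi(u)+\tfrac1{2\gamma}\|u-x\|^2\Big\},\qquad\text{so that}\qquad\inf\psi\le\phi\le\psi. \tag{6}
$$

The minimum is attained because $\psi$ is continuous and bounded below. The number $\gamma$ appears only in the analysis. Let $\mathbb E_k$ denote expectation given the history up to $x_k$, which determines the type of epoch $k$.

We first bound the change in $\phi$ over a half-space step.

**Lemma 3.5.** *Let the working sets be admissible. There are $c,C>0$, independent of $k$ and $\gamma$, such that every half-space epoch with $\alpha_k\le\gamma^2$ satisfies*

$$
\mathbb E_k\,\phi(x_{k+1})\le\phi(x_k)-c\,\alpha_k\|s(x_k)\|^2+C\alpha_k\sqrt\gamma .
$$

A `Prox-SVRG` step decreases the same potential with no error term.

**Lemma 3.6.** *Every `Prox-SVRG` epoch satisfies* $\ \mathbb E_k\,\phi(x_{k+1})\le\phi(x_k)-L\|s(x_k)\|^2$.

Summing these bounds and letting $\gamma\to0$ gives the main theorem.

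**Theorem 3.7.** *Let Assumptions 3.1–3.4 and (5) hold. Suppose that `AdaHSPG+` uses the epoch rule, or the batch rule with $b=N$, or any other admissible working sets. Then*

$$
\liminf_{k\to\infty}\mathbb E\|s(x_k)\|=0 .
$$

The restriction on the batch rule cannot be removed.

**Theorem 3.8.** *Fix $L>0$ and any parameters satisfying Assumption 3.3 and (5) with $b<N$. There are a one-dimensional convex problem and a starting point for which Assumptions 3.1–3.4 hold, yet the batch rule gives $\|s(x_k)\|=\eta$ for all $k$ on every sample path.*

DCWR mention that the epoch's gradient may be reused at $t=0$. Appendix A.4 shows that this option does not rescue the theorem. For arbitrary $b$, the printed method still has the following weaker guarantee.

**Proposition 3.9.** *Let Assumptions 3.1–3.4 and (5) hold, and use the batch rule. Let $\pi_k$ be the probability that epoch $k$ is a half-space epoch with $\mathcal I(y_t,\mathcal B_t)\ne\mathcal I(y_t,[N])$ for some $t$. Then $\liminf_k\mathbb E\|s(x_k)\|^2\le C'\limsup_k\pi_k$, where $C'$ depends only on the problem, $M$, and the fixed parameters.*

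*Remark* 3.10 (Comparison with the original proof). DCWR hold the working set fixed when taking expectations in their displays (11)–(16), and they use $\mathcal J_0=\mathcal I_k^{\mathtt{HS}}$ after their display (26). They thus take (a) and (b) for granted. For the batch rule, (a) implies (c), by averaging the last test in (2) over all batches. Theorem 3.7 therefore also covers the printed method whenever these two tacit premises hold.

*Remark* 3.11 (Why the envelope is used). Under the epoch rule, noise can raise $\psi$ by an amount of order $\alpha_k$. Take one group in $\mathbb R^2$ with weight $1$, $N=2$, $b=m_h=1$, and $f_{1,2}(u,v)=-u\pm v$. The step from $(\alpha_k,0)$ leads to $(\alpha_k,\mp\alpha_k)$ and raises $\psi$ by $(\sqrt2-1)\alpha_k$. The envelope has a quadratic upper bound at every point, so it sees this noise only at second order.

## 4 Conclusion

The convergence theorem for `AdaHSPG+` fails as printed when $b<N$. It holds under its original hypotheses once the working set is inherited from the start of the epoch. With the Moreau envelope as potential, both kinds of step satisfy one inequality, so the order in which they occur plays no role in the proof.

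## A Proofs

Sections A.1–A.3 contain the entire proof of the main theorem. Within an epoch we write $x=x_k$ and $\alpha=\alpha_k$, and we let $p$ attain the minimum defining $\phi(x)$.

### A.1 Proof of Lemma 3.5

Here $O(a)$ denotes a scalar or vector of norm at most a constant times $a$. The constant depends only on the problem, $M$, and the fixed parameters, and never on $k$, $\gamma$, or the samples. Recall that $\alpha\le\gamma^2\le1$.

**Step 1: all points of the epoch are close to $x$.** Put $w:=(x-p)/\gamma$. Optimality of $p$ gives

$$
w-\nabla f(p)\in\partial r(p). \tag{7}
$$

Hence $\|w\|\le\|\nabla f(x)\|+L\gamma\|w\|+\sum_g\lambda_g$. Since $L\gamma\le1/12$ and $\|x\|\le M$, we get $w=O(1)$ and $p=x+O(\gamma)$.

If $g$ is projected at step $t$, then (4) and the Cauchy–Schwarz inequality give

$$
(1-\epsilon)\|[y_t]_g\|\le\alpha\|[d_t]_g\|. \tag{8}
$$

Thus every step satisfies $\|y_{t+1}-y_t\|\le\alpha\|d_t\|/(1-\epsilon)$. Since $d_t=O(1+\|y_t\|)$, induction over the $m_h$ inner steps yields $d_t=O(1)$ and $y_t=x+O(\alpha)$.

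**Step 2: each partial gradient is aligned with $w$.** By Step 1, $(y_t-p)/\gamma=w+O(\gamma)$ and $\nabla f(p)=\nabla f(y_t)+O(\gamma)$. For $g\in\mathrm{Supp}(y_t)$, monotonicity of $\partial r$ on the group $g$ and (7) give

$$
0\le\Big\langle\nabla_gr(y_t)-[w-\nabla f(p)]_g,\ \tfrac1\gamma[y_t-p]_g\Big\rangle=\big\langle\nabla_g\psi(y_t)-[w]_g+O(\gamma),\ [w]_g+O(\gamma)\big\rangle .
$$

All vectors on the right are $O(1)$, so

$$
\|[w]_g\|^2\le\langle[w]_g,\nabla_g\psi(y_t)\rangle+O(\gamma)\qquad\text{for all }t\text{ and all }g\in\mathrm{Supp}(y_t). \tag{9}
$$

**Step 3: the projection is negligible.** If $g$ is projected, then (8) and Step 1 give $[y_\tau]_g=O(\alpha)$ for every $\tau$. For the index $\tau$ in (c), it follows that $\nabla_g\psi(y_\tau)=O(\alpha)$, and (9) then gives $[w]_g=O(\sqrt\gamma)$. The vector $y_{t+1}-y_t+\alpha d_t$ is $O(\alpha)$ and vanishes outside the projected groups. Therefore

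$$
\langle w,y_{t+1}-y_t\rangle=-\alpha\langle w,d_t\rangle+O(\alpha\sqrt\gamma). \tag{10}
$$

**Step 4: descent.** Choose $u=p$ in the definition of $\phi(x_{k+1})$, expand the square, and use (10) and $\alpha^2/\gamma\le\alpha\gamma$:

$$
\phi(x_{k+1})\le\phi(x)+\langle w,x_{k+1}-x\rangle+\frac{\|x_{k+1}-x\|^2}{2\gamma}=\phi(x)-\alpha\sum_{t<m_h}\langle w,d_t\rangle+O(\alpha\sqrt\gamma).
$$

By (a), averaging $\langle w,d_t\rangle$ over $\mathcal B_t$ gives $\sum_{g\in\mathcal J_t}\langle[w]_g,\nabla_g\psi(y_t)\rangle$. By (9), this is at least $\|[w]_{\mathcal J_t}\|^2-O(\gamma)$. Keeping only the square with $t=0$, we obtain

$$
\mathbb E_k\,\phi(x_{k+1})\le\phi(x)-\alpha\|[w]_{\mathcal J_0}\|^2+O(\alpha\sqrt\gamma). \tag{11}
$$

It remains to compare $w$ with $s(x)$. By (7) and the definition of $s$,

$$
p=\mathrm{Prox}_{\eta r}(p-\eta\nabla f(p)+\eta w),\qquad x+s(x)=\mathrm{Prox}_{\eta r}(x-\eta\nabla f(x)).
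$$

Since $p=x+O(\gamma)$, groupwise nonexpansiveness gives $\|[s(x)]_{\mathcal J_0}\|\le\eta\|[w]_{\mathcal J_0}\|+O(\gamma)$. By (b) and the switching test (3),

$$
\|s(x)\|^2\le(1+\mu^{-2})\|[s(x)]_{\mathcal J_0}\|^2\le(1+\mu^{-2})\,\eta^2\|[w]_{\mathcal J_0}\|^2+O(\gamma).
$$

Substituting into (11) proves the lemma with $c=1/(\eta^2(1+\mu^{-2}))$. $\square$

### A.2 Proof of Lemma 3.6

Put $\Delta_t:=y_{t+1}-y_t$ and $e_t:=v_t-\nabla f(y_t)$. Since $-v_t-\Delta_t/\eta\in\partial r(y_{t+1})$, every $u$ satisfies

$$
r(y_{t+1})\le r(u)-\langle v_t+\Delta_t/\eta,\ y_{t+1}-u\rangle .
$$

Adding the smoothness bounds for $f(y_{t+1})$ and $f(u)$ around $y_t$ gives

$$
\psi(y_{t+1})\le\psi(u)-\langle e_t+\Delta_t/\eta,\ y_{t+1}-u\rangle+\tfrac L2\|\Delta_t\|^2+\tfrac L2\|y_t-u\|^2. \tag{12}
$$

For $t=0$ we have $e_0=0$ and $\Delta_0=s(x)$. Take $u=p$ and use $-\langle\Delta_0,x-p\rangle\le\frac12\|\Delta_0\|^2+\frac12\|x-p\|^2$. Since $1/\eta\ge6L$ and $1/\eta+L\le1/\gamma$,

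$$
\psi(y_1)\le\psi(p)+\tfrac12\big(\tfrac1\eta+L\big)\|x-p\|^2-\tfrac12\big(\tfrac1\eta-L\big)\|\Delta_0\|^2\le\phi(x)-2L\|\Delta_0\|^2 .
$$

For $t\ge1$, take $u=y_t$ and use $-\langle e_t,\Delta_t\rangle\le\frac1{2L}\|e_t\|^2+\frac L2\|\Delta_t\|^2$ to get

$$
\psi(y_{t+1})\le\psi(y_t)-2L\|\Delta_t\|^2+\tfrac1{2L}\|e_t\|^2 .
$$

Let $D:=\sum_{t<m_p}\mathbb E_k\|\Delta_t\|^2$, so that $D\ge\|s(x)\|^2$. Given the past, $e_t$ is the centered mean of a uniform sample of $b$ of the vectors $\nabla f_i(y_t)-\nabla f_i(x)$, each of norm at most $L\|y_t-x\|$. Hence

$$
\mathbb E_k\|e_t\|^2\le\frac{L^2}b\,\mathbb E_k\|\Delta_0+\dots+\Delta_{t-1}\|^2\le\frac{L^2t}b\,D .
$$

By (5), $\sum_{t<m_p}t\le b/2$. Summing over $t$ therefore gives

$$
\mathbb E_k\,\phi(x_{k+1})\le\mathbb E_k\,\psi(x_{k+1})\le\phi(x)-2LD+\tfrac L4D\le\phi(x)-L\|s(x)\|^2.\qquad\square
$$

### A.3 Proof of Theorem 3.7

Fix $\gamma$. Since $\alpha_k\to0$, we have $\alpha_k\le\min\{\gamma^2,L/c\}$ for all large $k$. For these $k$, Lemma 3.6 implies that the bound of Lemma 3.5 holds for both types of epoch. Taking expectations,

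$$
\mathbb E\,\phi(x_{k+1})\le\mathbb E\,\phi(x_k)-\alpha_k\big(c\,\mathbb E\|s(x_k)\|^2-C\sqrt\gamma\big). \tag{13}
$$

As $\phi$ is bounded below and $\sum_k\alpha_k=\infty$, this forces $\liminf_k\mathbb E\|s(x_k)\|^2\le C\sqrt\gamma/c$. Neither the iterates nor the constants depend on $\gamma$, so this lower limit is zero. The theorem follows from $(\mathbb E\|s(x_k)\|)^2\le\mathbb E\|s(x_k)\|^2$. $\square$

### A.4 Proof of Theorem 3.8

Take $n=1$, $r(x)=|x|$, $x_0=\kappa+\eta$, and $A=N(2+x_0/\kappa)$. Let

$$
f_1(x)=\dots=f_{N-1}(x)=Ax,\qquad f_N(x)=-(N-1)Ax .
$$

Then $f=0$ and $\psi(x)=|x|$, so Assumptions 3.1 and 3.2 hold. We have $s(x_0)=-\eta$, $x_0+s(x_0)=\kappa\ne0$, and $\kappa|\psi'(x_0)|\le x_0$. Thus $\mathcal I(x_0,[N])=\mathcal G$, and (3) selects a half-space step.

For a batch of size $b<N$, the sum of the slopes is $bA$ or $(b-N)A$. In either case $|f_{\mathcal B}'|\ge A/N$, and so

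$$
\kappa|\psi_{\mathcal B}'(x_0)|\ge\kappa(A/N-1)>x_0 .
$$

Every batch fails the last test in (2), so every working set is empty. Consequently $x_k=x_0$ for all $k$. Assumption 3.4 holds, and $|s(x_k)|=\eta$. $\square$

**Reusing the full gradient does not help.** Suppose that the batch rule is run with $\mathcal B_0=[N]$ in every half-space epoch. Take $n=1$, $r(x)=|x|$, $N=2$, and

$$
f_2=-f_1,\qquad f_1'(x)=3\min\{1,\max\{0,5-x\}\}.
$$

Let $L=3$, $\eta=1/18$, $\epsilon=1/2$, $\kappa=b=m_p=1$, $m_h=2$, $\alpha_k=1/(4(k+1))$, and $x_0=3$. Then (5) and Assumptions 3.1–3.3 hold.

Assumption 3.4 holds because all iterates lie in $[0,6]$. Indeed, a `Prox-SVRG` step is here a soft-thresholding step, and (4) forbids a change of sign. An inner half-space step can increase the iterate only from a point below $5$, and then by at most $1/2$.

While $|x_k-3|<1/2$, the epoch is a half-space epoch and $y_1=x_k-\alpha_k\in(2,4)$. The next sampled gradient is $4$ or $-2$ with equal probability. The test (2) rejects the first and accepts the second, so $x_{k+1}=x_k\pm\alpha_k$ with a fair sign independent of the past.

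Kolmogorov's inequality states that the partial sums of independent centered variables ever reach absolute value $a$ with probability at most their total variance divided by $a^2$. The walk therefore leaves $(5/2,7/2)$ with probability at most $4\sum_k\alpha_k^2=\pi^2/24<1/2$. Since $|s|=\eta$ on that interval, $\mathbb E|s(x_k)|\ge\eta/2$ for all $k$.

### A.5 Proof of Proposition 3.9

Steps 1 and 2 of Section A.1 hold for arbitrary working sets. The sets $\mathcal J_t^*:=\mathcal I(y_t,[N])$ satisfy (a)–(c). Define $d_t^*$ as $d_t$, with $\mathcal J_t^*$ in place of $\mathcal J_t$.

When $\mathcal J_t=\mathcal J_t^*$, Step 3 gives (10) with $d_t^*$ in place of $d_t$. Otherwise the same relation holds with an additional error $O(\alpha)$, since $w$ and $d_t^*$ are $O(1)$ and $y_{t+1}-y_t=O(\alpha)$.

Step 4, applied to $\mathcal J_t^*$ and $d_t^*$, and Lemma 3.6 now give (13) with an extra term $C_1\alpha_k\pi_k$ on the right, where $C_1$ is independent of $k$ and $\gamma$. As in Section A.3,

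$$
c\,\liminf_k\mathbb E\|s(x_k)\|^2\le C\sqrt\gamma+C_1\limsup_k\pi_k .
$$

Letting $\gamma\to0$ proves the claim with $C'=C_1/c$. $\square$
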